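# When can one decide whether a stabilizable polynomial system has an infinite horizon optimal control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how far one can relax the growth conditions under which stabilizability yields an infinite horizon optimal control. We take the cost $\frac12\int_0^\infty(|u|^2+|x|^2)\,dt$ and control-affine systems with rational polynomial data that are globally stabilized, at an exponential rate, by polynomial feedback. If the drift has degree at most three and the input matrix has degree at most two, an optimal control always exists and the optimal cost is computable. If either bound is exceeded, there is a fixed system, of large dimension, for which existence at a rational initial state is $\Sigma^0_2$-complete and the optimal cost is not computable. One such system has free dynamics $\dot x=-x$, and another has a constant input vector. Smooth planar examples show that, beyond the critical growth exponent, the projection of the stable manifold can miss an open set.

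**Key words.** Optimal control, Stabilizability, Growth condition, Undecidability, Stable manifold.

## 1. Introduction

An infinite horizon optimal control problem (OCP) with positive definite quadratic cost is solvable near an equilibrium whose linearization is stabilizable [10]. Power series and stable manifold methods [5, 14] continue this local solution to larger regions. Before applying them, one would like to know whether an optimal control exists at the initial state of interest.

Sakamoto [13] answers this question for $\dot x=f(x)+g(x)u$ with running cost $|u|^2/2+h(x)$ in two situations. In the first, the free dynamics is globally exponentially stable and $g$, $Df$ are bounded [13, Theorem 2.3]. In the second, the system is exponentially stabilizable and detectable, and for large $x$
$$
|f(x)|\le c_f|x|^{p+\theta},\qquad \|g(x)\|\le c_g|x|^{p/2+\theta},\qquad h(x)\ge c_h|x|^p \tag{1.1}
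$$
with $\theta<1$ [13, Theorem 2.6]. With linear detectability, the stable manifold of the associated Hamiltonian system then covers the stabilizable region [13, Theorem 3.2]. A cutoff argument [13, Proposition 4.1] treats some systems of faster growth. One may therefore hope that further refinements will eventually give a complete test.

In this paper, we show that they cannot, and we find the exact degrees at which such a test becomes impossible. Let the cost be quadratic and the system polynomial and globally stabilizable. An elementary estimate admits $\theta=1$, that is, $\deg f\le3$ and $\deg g\le2$. Our main result, Theorem 4.1, is that one more degree in either $f$ or $g$ makes existence $\Sigma^0_2$-complete, hence strictly harder than the halting problem. Neither existence nor nonexistence then has a complete family of checkable certificates, and the optimal cost is not computable. Raising the degrees further does not make the problem harder.

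Other questions about polynomial dynamics are known to be NP-hard [1] or undecidable. The latter include reachability [7], finite escape [6] and, as recently shown by Korda [8], stability. In our systems stabilization presents no difficulty, since an explicit global feedback is supplied. The closest results on optimality that we know are those of Bondar and Pechen [3] and of Ahmadi and Zhang [2]. The former prove undecidability for the optimization of finite sequences of discrete quantum operations. The latter locate the degrees at which attainment in static polynomial optimization becomes NP-hard. Neither concerns the continuous-time regulator problem.

The mechanism is the following. Above the critical degrees, the state can travel arbitrarily far and return at bounded cost. We design the system so that such a trip is advantageous, provided that a certain turn can be made cheaply at its far end. The distances at which the turn is cheap are set by a computation that advances with $\log|x|$. The infimum fails to be attained exactly when this computation produces infinitely many outputs. The encoding of the computation adapts ideas of Richardson [12], Cardona, Miranda and Peralta-Salas [4], and Torres de Lizaur [17].

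The paper is organized as follows. In §2, we treat $\theta=1$ and construct the two polynomial systems. In §3, planar examples are given for every $\theta>1$ and their stable manifolds are computed. In §4, the constructions are applied to the decision problem. The Appendix contains the arguments from computability theory.

## 2. Existence and nonexistence of optimal control

Let $f$, $g$ and $h\ge0$ be smooth, with $f(0)=0$ and $h(0)=0$. We consider
$$
\dot x=f(x)+g(x)u,\quad x(0)=x_0\in\mathbb R^n,\qquad J(u)=\int_0^\infty |u|^2/2+h(x)\,dt \tag{2.1}
$$
for $u\in L^2((0,\infty);\mathbb R^m)$. As in [13], $J(u)=\infty$ when the solution escapes in finite time. We write $V(x_0)=\inf J$ and call $u$ optimal if $J(u)=V(x_0)<\infty$. The *quadratic cost* is the case $h=|x|^2/2$.

We say that a feedback vanishing at the origin *globally exponentially stabilizes* the system if all closed loop solutions satisfy
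$$|x(t)|\le C(|x_0|)\,|x_0|\,e^{-\mu_0t}$$
with $\mu_0>0$ and a nondecreasing function $C$. This is the kind of estimate provided by the backstepping design used in [13, §4.3].

The first proposition is contained in the proof of [13, Proposition 2.2].

**Proposition 2.1.** *Suppose that $V(x_0)<\infty$ and that the trajectories of some minimizing sequence are uniformly bounded on each $[0,T]$. Then an optimal control exists.*

*Proof.* The controls are bounded in $L^2$, so the trajectories are equicontinuous on each $[0,T]$. Along a subsequence, the controls converge weakly and the trajectories converge locally uniformly. The limit solves (2.1), which is affine in $u$. By weak lower semicontinuity, its cost on each $[0,T]$ is at most $V(x_0)$. ∎

**Proposition 2.2.** *Suppose that (1.1) holds with $\theta=1$ for $|x|\ge\rho>0$. Then*
$$\sup_{t\ge0}|x(t)|\le\max\{\rho,|x_0|\}\,e^{CJ(u)},$$
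*where $C$ depends only on $c_f,c_g,c_h$. Hence an optimal control exists whenever $V(x_0)<\infty$.*

*Proof.* Where $|x|\ge\rho$,
$$\tfrac{d}{dt}\log|x|\le c_f|x|^p+c_g|x|^{p/2}|u|\le C\,(h(x)+|u|^2/2).$$
Integrate and apply Proposition 2.1. ∎

Let $S_0,S_1,\ldots$ be the standard enumeration of the recursively enumerable (r.e.) subsets of $\mathbb N$. Both constructions below use the following flow on a sphere, which is built in the Appendix.

**Lemma 2.3.** *There are a homogeneous quadratic map $Q:\mathbb R^N\to\mathbb R^N$ with $Y^\top Q(Y)\equiv0$, linear forms $\ell_0,\ell_+,\ell_-$, all with rational coefficients, and a computable sequence of rational unit vectors $Y_k(0)$ with the following property. The solutions of $Y_k'=Q(Y_k)$ satisfy*
$$
\ell_0(Y_k(\tau))=1,\qquad \ell_\pm(Y_k(\tau))=\operatorname{sech}(\tau\pm\lambda_k(\tau))\qquad(\tau\in\mathbb R),
$$
*where $\lambda_k(0)=0$, $|\lambda_k'|\le1/2$, and*
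$$
\lim_{\tau\to\infty}\lambda_k(\tau)=+\infty\ \text{ if $S_k$ is finite},\qquad
\liminf_{\tau\to\infty}\lambda_k(\tau)=-\infty\ \text{ if $S_k$ is infinite}.
$$

We shall use $e^{-|s|}\le\operatorname{sech}s\le2e^{-|s|}$ and the fact that $\tau\pm\lambda_k(\tau)\ge0$ for $\tau\ge0$.

### 2.1. Exponentially stable case

Let $z\in\mathbb R^N$ and $\xi=\xi_1+i\xi_2\in\mathbb C$, and write $r=\ell_0(z)$. Consider
$$
\begin{aligned}
\dot z&=-z+\big(r^2z+rQ(z)\big)u_1,\\
\dot\xi&=-\xi+r^2\xi\,u_1+\tfrac{i}{10}\,r\,\ell_+(z)\,\xi\,u_2 .
\end{aligned}\tag{2.2}
$$
In the coordinates $x=(\frac45z,\xi_1,\frac35\xi_2)$, this is $\dot x=-x+g(x)u$ with $g$ homogeneous of degree three. Let $x^k$ be the rational state given by $z=40Y_k(0)$, $\xi=40$.

**Theorem 2.4.** *For (2.2) with the quadratic cost, there is a constant $V_*$ such that the following hold for all $k$.*

*(i) If $S_k$ is infinite, then $V(x^k)=V_*$ and no optimal control exists at $x^k$.*

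*(ii) If $S_k$ is finite, then $V(x^k)>V_*$ and an optimal control exists at $x^k$.*

*Proof.* Put $\beta(\tau)=\operatorname{sech}(\tau+\lambda_k(\tau))$. Substitution and uniqueness show that, for any control, the solution from $x^k$ is $z=rY_k(\tau)$, $\xi=re^{i\phi}$, where
$$
\dot r=-r+r^3u_1,\qquad \dot\tau=r^2u_1,\qquad \dot\phi=\tfrac1{10}r^2\beta(\tau)u_2 \tag{2.3}
$$
and $(r,\tau,\phi)(0)=(40,0,0)$. Thus $r=40e^{\tau-t}$. Moreover, $|x|^2=r^2(1+K\chi)$ with $\chi=\cos^2\phi$ and $K=16/25$.

**Step 1.** We show that every control has $J(u)>V_*$. Let $A=\sqrt{1+r^6}$, $B=\sqrt{1+(1+K)r^6}$ and
$$
F(r)=\int_0^r\frac{A(s)-1}{s^5}\,ds,\qquad D(r)=\int_r^\infty\frac{A(s)+B(s)}{s^5}\,ds .
$$
For $r\ge1$ we have $2/r\le D(r)\le3.1/r$. Hence $D(r_1)=1/10$ for a unique $r_1\in[20,31]$. Define $E(r)$ as $r^2/10$ on $[0,1]$, as $1/10$ on $[1,r_1]$, and as $D(r)$ on $[r_1,\infty)$. Set
$$W(r,\phi)=F(r)+E(r)\chi,\qquad V_*=W(40,0).$$
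At the two corners of $E$ either one-sided derivative may be used, because $\dot r=0$ almost everywhere on a level set of $r$.

We have $rF'+\frac12r^6F'^2=\frac12r^2$ and $r+r^6F'=rA$. Completing squares therefore gives
$$
\dot W+\tfrac12(|u|^2+|x|^2)=\tfrac12(u_1+r^3W_r)^2+\tfrac12\big(u_2+\tfrac1{10}r^2\beta W_\phi\big)^2+\tfrac12\chi\Delta, \tag{2.4}
$$
where
$$\Delta=Kr^2-2rAE'-\chi r^6E'^2-\tfrac1{25}(1-\chi)\beta^2r^4E^2 .$$
We check that $\Delta\ge0$.

- For $r<1$, the subtracted terms total at most $(0.4\sqrt2+0.04)r^2<Kr^2$.
- For $1<r<r_1$, we have $E'=0$ and $r^4E^2/25\le(3.1)^2r^2/25<Kr^2$.
- For $r>r_1$, we have $Kr^2-2rAE'=r^6E'^2\ge4r^2$. Hence $\Delta=(1-\chi)(r^6E'^2-\beta^2r^4E^2/25)\ge0$, with equality when $\chi=1$.

If $J(u)<\infty$, then $r$, and so $W$, tends to zero along some sequence $t\to\infty$. Integration of (2.4) yields $J(u)\ge V_*$.

Equality would require both squares to vanish. The second gives $\dot\phi=\frac1{100}r^4\beta^2E\sin2\phi$, so that $\phi\equiv0$. The first then gives
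$$\dot r=rB(r)\ge r^4,\qquad r(0)=40. \tag{2.5}$$
This solution escapes before $t=1$. Therefore $J(u)>V_*$ for every $u$.

**Step 2.** Let $S_k$ be infinite, and take $\tau_j\to\infty$ with $\lambda_k(\tau_j)\to-\infty$. We apply three controls in succession.

First, follow (2.5) with $u_2=0$ until $\tau=\tau_j$. At that time $r=R_j\ge e^{\tau_j}$, and by (2.4) the cost so far is at most $V_*-F(R_j)$. With $\beta_j=\beta(\tau_j)$, we have $\beta_jR_j\ge e^{-\lambda_k(\tau_j)}\to\infty$.

Next, apply $u=(0,r)$. Then $\tau$ is constant, $\dot r=-r$ and $\phi=\beta_j(R_j^3-r^3)/30$. For large $j$, $\phi$ reaches $\pi/2$ while $r\ge R_j/2$. The cost of this turn is at most
$$
\frac32\int r^2\,dt=\frac32\int_0^{\pi/2}\frac{10\,d\phi}{\beta_jr}\le\frac{15\pi}{\beta_jR_j}\to0 .
$$

Finally, apply $u=(-r^3F'(r),0)$. Then $\chi=0$ and $\dot r=-rA$, and by (2.4) the remaining cost is at most $F(R_j)$.

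The total is at most $V_*+o(1)$. Together with Step 1, this proves (i).

**Step 3.** Let $S_k$ be finite, so that $\varepsilon_L:=\sup_{\tau\ge L}e^\tau\beta(\tau)\to0$ as $L\to\infty$. We show that a high excursion can be removed with a definite gain. Put $M=V(x^k)+1$, and fix $L>0$ and $R=40e^{L-1}$ such that
$$16M(R^{-2}+\varepsilon_L)\le1.$$

Suppose that $J(u)\le M$ and $r(t^*)\ge40e^{L+1}$, that is, $\tau(t^*)\ge t^*+L+1$. Let $(t_1,t_2)$ be the component of $\{t:\tau(t)>t^*+L\}$ containing $t^*$. On it, $r\ge R$ as long as $t\le t^*+1$. Since $2M/R^2<1$, it follows that $\delta:=t_2-t_1<1$ and $r\ge R$ on $[t_1,t_2]$. Also, $\tau(t_1)=\tau(t_2)=t^*+L$.

Let $I$ be the cost on $[t_1,t_2]$, and let $\psi=\phi(t_2)-\phi(t_1)$. From $\int_{t_1}^{t_2}r|u_i|\,dt\le I$ and $r=40e^{\tau-t}$, we obtain
$$
\delta\le\frac{2I}{R^2},\qquad|\psi|\le4\varepsilon_LI,\qquad
I\ge\int_{t_1}^{t_2}\frac{|\dot\tau|}{r}\,dt\ge\frac{e^{-L-1}(1-e^{-1})}{40}=:2\gamma .
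$$

Keep the control on $[0,t_1]$, and for $t>t_1$ use $\tilde u(t)=e^{-2\delta}u(t+\delta)$. By (2.3), the new solution for $t\ge t_1$ is
$$\big(e^\delta r(t+\delta),\ \tau(t+\delta),\ \phi(t+\delta)-\psi\big).$$
Since $\cos^2$ is 1-Lipschitz, the cost of the tail is multiplied by at most $e^{2\delta+|\psi|}$. Here $2\delta+|\psi|\le I/(4M)\le1$, and so
$$J(\tilde u)\le J(u)-I+M\big(e^{2\delta+|\psi|}-1\big)\le J(u)-I/2\le J(u)-\gamma .$$

Thus every control with $J(u)<V(x^k)+\gamma$ keeps $r<40e^{L+1}$. Proposition 2.1 gives an optimal control, and Step 1 gives $V(x^k)>V_*$. ∎

**Remark 2.5.** Steps 1 and 2 also apply with $\beta\equiv1$. Hence the planar system $\dot\xi=-\xi+|\xi|^2\xi\,(u_1+iu_2/10)$ with $h=(|\xi|^2+\frac{16}{25}\xi_1^2)/2$ has no optimal control at $\xi=40$.

### 2.2. Exponentially stabilizable case

We now keep the input vector constant and let the drift be quartic. Add two scalar states $\eta$, $b$, put $\mu=-1+r^2\xi_1+b^3/10$, and consider the single input system
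$$
\begin{aligned}
\dot z&=\mu z+r\xi_1Q(z), &\qquad \dot\xi&=\big(\mu+i(r^2\xi_2+b/10)\big)\xi,\\
\dot\eta&=-\eta+r\,\ell_-(z)\,\xi_2^2, & \dot b&=u .
\end{aligned}\tag{2.6}
$$
The state is $x=(\frac45z,\frac35\xi_1,2\xi_2,\eta,b)$. Let $x^k$ be given by $z=40Y_k(0)$, $\xi=40$, $\eta=b=0$. In this system the turn is made by the drift, and its price is collected through $\eta$.

**Theorem 2.6.** *System (2.6) is globally exponentially stabilized by a polynomial feedback. With the quadratic cost, assertions (i) and (ii) of Theorem 2.4 hold for it, with a different constant $V_*$.*

*Proof.* **Step 1.** We stabilize the system by backstepping [15]. The function $\varrho=|z|^2+|\xi|^2$ satisfies $\dot\varrho=2\mu\varrho$ at every state. Take $c$ with $|r^2\xi_1|\le c\varrho^{3/2}$ and an integer $a$ with $a^3\ge5c^2$. Put $v=b+a\varrho$ and $P=b^2-ab\varrho+a^2\varrho^2$. Then $b^3=vP-a^3\varrho^3$, and hence $\mu\le-\frac12+vP/10$. The feedback
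$$u=-2a\mu\varrho-v/2-\varrho P/10$$
gives $\frac{d}{dt}(\varrho+v^2)\le-(\varrho+v^2)$. The required estimate follows for $z,\xi,b$. It then follows for $\eta$, whose forcing term is $O(\varrho^2)$.

**Step 2.** We show that $J(u)>V_*$ for every $u$. Put $\beta(\tau)=\operatorname{sech}(\tau-\lambda_k(\tau))$. The solution from $x^k$ again has the form $z=rY_k(\tau)$, $\xi=re^{i\phi}$, now with
$$
\dot\tau=r^3\cos\phi,\qquad \dot\phi=r^3\sin\phi+\frac b{10},\qquad r=40\exp\Big(\tau-t+\frac1{10}\int_0^tb^3\Big), \tag{2.7}
$$
$$\dot\eta=-\eta+q,\qquad q:=r^4\beta(\tau)\sin^2\phi\ge0 .$$
Moreover, $|x|^2=r^2(1+K\sin^2\phi)+\eta^2+b^2$ with $K=91/25$. Let
$$F(r)=\int_0^r\frac{s\,ds}{2(1+s^3)},\qquad D(r)=\int_r^\infty\frac{s^4\,ds}{s^6-1}\quad(r>1).$$
For $r\ge3$ we have $1/r\le D(r)\le1.1/r$, so $D(r_1)=1/10$ for a unique $r_1\in[10,11]$. Define $E(r)$ as $r^5/10$ on $[0,1]$, as $1/10$ on $[1,r_1]$, and as $D(r)$ on $[r_1,\infty)$. Set
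$$\chi=\tfrac12(1+\cos\phi),\qquad W=F(r)+E(r)\chi,\qquad V_*=W(40,0).$$
Since $F(\infty)=\pi/(3\sqrt3)$, we have $V_*<1$.

Differentiation, with $\sin^2\phi=4\chi(1-\chi)$, gives
$$
\dot W+\tfrac12r^2(1+K\sin^2\phi)=\chi\Delta_1+\tfrac12r^2\Delta_2\sin^2\phi+\tfrac1{10}rW_rb^3-\tfrac1{20}Eb\sin\phi, \tag{2.8}
$$
where
$$\Delta_1=\frac{r^5}{1+r^3}+r(r^3-1)E',\qquad \Delta_2=K-r^2E'-rE .$$
Inspection of the three pieces of $E$ shows that
$$
0\le\Delta_1\le r^2,\qquad \Delta_1=0\ \text{ for }r>r_1,\qquad 2\le\Delta_2\le5,\qquad|rW_r|\le1,\qquad E\le r .
$$

For every control, $b(t)^2=2\int_0^tbu\le2J(u)$. If $J(u)\le2$, then $|b|\le2$, and the sum of the last two terms of (2.8) is at least $-b^2/5-b^2/4-r^2\sin^2\phi$. Hence $\dot W+|x|^2/2\ge0$, and
$$J(u)\ge V_*+\tfrac12\|u\|_{L^2}^2 .$$
For $u=0$ we have $\phi\equiv0$ and $\dot r=r^4-r$, so the solution escapes. Therefore $J(u)>V_*$ in all cases.

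**Step 3.** Let $S_k$ be infinite. Fix $t_0\in(0,1/2)$ smaller than the escape time for $u=0$. For small $\alpha>0$, apply $u=\alpha$ on $[0,t_0/2)$, $u=-\alpha$ on $[t_0/2,t_0)$, and $u=0$ afterwards.

On $[0,t_0]$ the solution depends continuously on $\alpha$, and it tends to the free solution as $\alpha\to0$. Since $b>0$ on $(0,t_0)$, we have $\phi(t_0)>0$. For $t\ge t_0$ we have $b=0$, so $\phi$ increases within $(0,\pi)$, and (2.7) gives
$$
\tau=\tau_\alpha+\log\sin\phi,\qquad r=R_\alpha e^{-t}\sin\phi,\qquad R_\alpha=c_\alpha e^{\tau_\alpha}.
$$
Here $\tau_\alpha$ is continuous in $\alpha$, and $\tau_\alpha\to\infty$, $c_\alpha\to40$ as $\alpha\to0$. In particular, the solution is global and $r\to0$. We let $\alpha\to0$ along a sequence with $\lambda_k(\tau_\alpha)\to-\infty$.

From $|\lambda_k'|\le1/2$, we get $r\beta(\tau)\le2c_\alpha e^{\lambda_k(\tau_\alpha)}(\sin\phi)^{-1/2}$. Hence
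$$\int_{t_0}^\infty q\,dt=\int r\beta\sin\phi\,d\phi\le2\pi c_\alpha e^{\lambda_k(\tau_\alpha)}\to0 .$$
Thus $\|q\|_{L^1}\to0$, and consequently $\|\eta\|_{L^2}\to0$. By (2.8),
$$
J(u)=V_*+o(1)+\int_{t_0}^\infty\big(\chi\Delta_1+\tfrac12r^2\Delta_2\sin^2\phi\big)\,dt. \tag{2.9}
$$

Let $t_\alpha>t_0$ be the first time at which $r=r_1$. On $[t_0,t_\alpha]$, the function $\sigma=-\cot\phi/R_\alpha$ satisfies $|\sigma|\le1/r\le1/10$ and $\dot\sigma=r^2e^{-t}\ge100e^{-t}$. Therefore $t_\alpha<1$. On this interval $\Delta_1=0$, and
$$\int_{t_0}^{t_\alpha}r^2\sin^2\phi\,dt=\int\frac{e^t}{R_\alpha}\,d\phi\le\frac{e\pi}{R_\alpha}\to0 .$$

At $t_\alpha$ we have $\sin\phi\le er_1/R_\alpha$, while $\dot r\le0$ gives $\cos\phi\le r_1^{-3}$. Hence $\phi(t_\alpha)\to\pi$. After $t_\alpha$, we then have $\dot r\le-r$, and the integrand in (2.9) is at most $11\chi(t_\alpha)r^2$. Its integral tends to zero. Thus $J(u)\to V_*$, which proves (i).

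**Step 4.** Let $S_k$ be finite. Fix $M,T>0$. We show that the trajectories with $J(u)\le M$ are uniformly bounded on $[0,T]$. Below, $C$ denotes constants that do not depend on $u$.

We have $|b|\le C$ and $\int_0^\infty|b|^3\le C$. Hence $|\tau-\log r|\le C$ on $[0,T+1]$. Since $q\ge0$, we have $\eta(t)\ge e^{-(t-T-1)}\eta(T+1)\ge0$ for $t\ge T+1$, which gives $\eta(T+1)^2\le4M$. Consequently,
$$\int_0^{T+1}q\,dt\le e^{T+1}\eta(T+1)\le C .$$
This bounds $\eta$ on $[0,T]$, and it remains to bound $r$.

For $\tau\ge0$ we have $e^\tau\beta(\tau)\ge e^{\lambda_k(\tau)}\to\infty$. So there is a function $\omega(R)\to\infty$, independent of $u$, such that $r\beta(\tau)\ge\omega(R)$ whenever $r\ge R$ and $t\le T+1$.

For large $R>40$, let $(t_1,t_2)$ be a component of $\{r>R\}$ that meets $[0,T]$. Its length is at most $2M/R^2\le1$, and
$$\int_{t_1}^{t_2}r^3\sin^2\phi\,dt\le C/\omega(R). \tag{2.10}$$
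The $C^1$ function $r$ has a maximum in $(t_1,t_2)$, at which $|\cos\phi|\le C/R^3$. By (2.7) and (2.10), the total variation of $\cos\phi$ on the interval is at most $C/\omega(R)+C/R^2$.

For $R$ large, therefore, $|\cos\phi|\le1/2$ on the whole interval, and so $|\frac{d}{dt}\log r|\le C+r^3\sin^2\phi$ there. A second use of (2.10) gives $r\le2R$, provided that $R$ is large enough, independently of $u$.

Proposition 2.1 and Steps 1 and 2 now prove (ii). ∎

## 3. Stable manifold beyond the critical exponent

Polynomial degrees leave the range $1<\theta<2$ untested. This section covers all $\theta>1$ by an inverse optimal construction in the spirit of [15]. Let $\Lambda_S$ be the stable manifold at the origin of the Hamiltonian system for
$$H(x,\zeta)=\zeta^\top f(x)-\tfrac12|g(x)^\top\zeta|^2+h(x),$$
and let $\pi(x,\zeta)=x$.

**Theorem 3.1.** *Let $p>0$ and $\theta>1$. Let $h$ be smooth on $\mathbb R^2$, positive off the origin, equal to $|x|^2/2$ near the origin and to $|x|^p/2$ for large $x$. There are smooth planar systems with everywhere invertible $g$ of each of the following types:*

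*(a) $f=0$ and $\|g(x)\|=O(|x|^{p/2+\theta})$ at infinity;*

*(b) $g=I$ and $|f(x)|=O(|x|^{p+\theta})$ at infinity.*

*For both systems, an optimal control exists exactly at the points of $\pi(\Lambda_S)$, and the complement of this set has nonempty interior.*

Both systems are globally exponentially stabilized by $u=-g^{-1}(f+x)$.

*Proof.* Take a radial diffeomorphism of $\mathbb R^2$ onto the open unit disc which is the identity near $0$ and has modulus $1-|x|^{1-\theta}$ for large $x$. Follow it by the shear $(y_1,y_2)\mapsto(y_1,y_2+a(y_1))$, where $a$ is smooth, supported in $[\frac14,\frac34]$, and $a(\frac12)=2$. Call the composition $\Psi:\mathbb R^2\to\Omega$. Then $\Psi$ and $D\Psi$ are bounded, and $\|(D\Psi)^{-1}\|=O(|x|^\theta)$.

Let $\mathcal B$ be the set of $x$ for which the segment from $0$ to $\Psi(x)$ lies in $\Omega$. We have $(\frac78,0)\in\Omega$ and $(\frac12,0)\notin\overline\Omega$. Hence the complement of $\mathcal B$ has nonempty interior.

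Put $W=|\Psi|^2/2$ and define
$$
\begin{aligned}
&\text{(a)}\quad \gamma=2h/|\Psi|^2, && f=0, && g=\sqrt\gamma\,(D\Psi)^{-1};\\
&\text{(b)}\quad \gamma=(h+\tfrac12|\nabla W|^2)/|\Psi|^2, && f=\nabla W-\gamma(D\Psi)^{-1}\Psi, && g=I .
\end{aligned}
$$
Near the origin $\gamma=1$, $f=0$ and $g=I$. So the data are smooth, and they have the stated growth. In both cases $H(x,\nabla W)=0$, and the feedback $u=-g^\top\nabla W$ gives $\frac{d}{dt}\Psi=-\gamma\Psi$. The closed loop therefore has basin of attraction $\mathcal B$.

The graph of $\nabla W$ is invariant under the Hamiltonian flow, and the flow on it projects to the closed loop. Near the origin, the graph is the local stable manifold $\zeta=x$. Hence $\Lambda_S$ is the graph over $\mathcal B$.

A trajectory of finite cost has $\liminf_{t\to\infty}|x(t)|=0$, and so
$$J(u)=W(x_0)+\tfrac12\int_0^\infty|u+g^\top\nabla W|^2dt .$$
For $x_0\in\mathcal B$, the feedback thus gives the unique optimal control.

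Conversely, an optimal trajectory from any $x_0$ enters $\mathcal B$ and then follows the closed loop. On each compact interval it minimizes $\int\frac12|g^{-1}(\dot x-f)|^2+h\,dt$ among $H^1$ curves with the same endpoints. The Euler–Lagrange equation says that $(x,-g^{-\top}u)$ solves the Hamiltonian system. This solution tends to the origin, so $x_0\in\pi(\Lambda_S)$. ∎

Together with Proposition 2.2, this shows that $\theta=1$ is the exact limit for existence under (1.1), for every $p$ and for $f$ and $g$ separately.

## 4. Applications to the decision problem

A set belongs to $\Sigma^0_2$ if it has the form $\{a:\exists i\,\forall j\ \mathcal R(a,i,j)\}$ with $\mathcal R$ decidable. It is *$\Sigma^0_2$-complete* if, in addition, every $\Sigma^0_2$ set is its preimage under a computable map. Neither a complete set nor its complement is r.e. The set $\{k:S_k\text{ is finite}\}$ is $\Sigma^0_2$-complete [16, Chapter IV]. We call $V$ *computable* if an algorithm, given $x_0\in\mathbb Q^n$ and $j$, returns $V(x_0)$ within $2^{-j}$.

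For integers $d_f\ge1$ and $d_g\ge0$, let $\mathcal P(d_f,d_g)$ be the class of systems, in any dimension, that satisfy the following two conditions.

- The maps $f$, $g$ are polynomials with rational coefficients, with $\deg f\le d_f$ and $\deg g\le d_g$.
- Some polynomial feedback globally exponentially stabilizes the system, in the sense of §2.

For such a system, let $\mathcal E\subset\mathbb Q^n$ be the set of rational initial states at which an optimal control exists.

**Theorem 4.1.** *Let the cost be quadratic.*

*(i) If $d_f\le3$ and $d_g\le2$, every system in $\mathcal P(d_f,d_g)$ has an optimal control at every initial state, and $V$ is computable.*

*(ii) For all $d_f,d_g$ and every system in $\mathcal P(d_f,d_g)$, the set $\mathcal E$ belongs to $\Sigma^0_2$.*

*(iii) If $d_f\ge4$ or $d_g\ge3$, there is a system in $\mathcal P(d_f,d_g)$ for which $\mathcal E$ is $\Sigma^0_2$-complete and $V$ is not computable.*

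*Proof.* We use the computable numbers $V_{R,T}(x_0)$ of Lemma A.1.

(i) Existence follows from Proposition 2.2 with $p=2$. By Lemma A.1, we can enumerate rational upper bounds converging to $V(x_0)$. From any one of them, Proposition 2.2 gives an integer $R$ that bounds the optimal trajectories. Then $V(x_0)=\sup_TV_{R,T}(x_0)$ supplies converging lower bounds.

(ii) Every trajectory of finite cost is bounded [13, Lemma A.3]. Indeed, $\liminf_{t\to\infty}|x(t)|=0$, and each crossing of the annulus $1\le|x|\le2$ costs at least a fixed positive amount. By Lemma A.1,
$$x_0\in\mathcal E\iff\exists R\ \forall T:\ V_{R,T}(x_0)\le V(x_0). \tag{4.1}$$
The negation of the last inequality is r.e., so (4.1) is a $\Sigma^0_2$ condition.

(iii) System (2.2) lies in $\mathcal P(1,3)$, and system (2.6) lies in $\mathcal P(4,0)$. For each of them, $x^k\in\mathcal E$ if and only if $S_k$ is finite. With (ii), this proves completeness. Now fix $k_0$ with $S_{k_0}$ infinite. Then $S_k$ is finite if and only if $V(x^k)>V(x^{k_0})$. If $V$ were computable, this condition would be r.e., a contradiction. ∎

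By a *checkable criterion* we mean a condition on the OCP that holds exactly when it has a finite certificate accepted by a fixed algorithm. Examples are polynomial growth inequalities, the existence of a polynomial solution of a polynomial dissipation inequality, and provability in a recursively axiomatized theory.

**Corollary 4.2.** *For each of (2.2) and (2.6), with the quadratic cost, the following hold.*

*(i) Every checkable sufficient criterion for existence misses infinitely many $x^k$ at which an optimal control exists. The same is true for nonexistence.*

*(ii) There is no computable $R:\mathbb N\to\mathbb N$ such that every $x^k\in\mathcal E$ has an optimal trajectory in $|x|\le R(k)$, although all $x^k$ have the same norm.*

*Proof.* If (i) failed, the set $\{k:S_k\text{ is finite}\}$ or its complement would be r.e. If (ii) failed, we could put $R=R(k)$ in (4.1), and the complement would be r.e. ∎

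**Remark 4.3.** The dimension $N$ comes from a universal Diophantine equation, and we have not tried to reduce it. Theorem 4.1 does not exclude complete tests in low dimension or for structured classes such as feedback linearizable systems. We also leave open whether membership in $\pi(\Lambda_S)$ is decidable for polynomial systems.

## Appendix A. Auxiliary results

*Proof of Lemma 2.3.* **Step 1.** We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form [11]. There is an integer polynomial $P(k,a_1,\ldots,a_d)$ such that an integer $a_1$ lies in $S_k$ if and only if $P=0$ for some integers $a_2,\ldots,a_d$.

Following Richardson [12], we pass to a real inequality. The number $\pi$ is replaced by an unknown so that the data stay rational (compare [9]). For $y\in\mathbb R^{d+2}$, write $\bar y=(y_1,\ldots,y_d)$ and $\nu=y_{d+1}$, and put
$$\Sigma=\sin^2\nu+\sum_{j=1}^d\sin^2(\nu y_j),$$
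$$G(k,w,y)=4P(k,\bar y)^2+(\nu-3)^2+(y_1-w-y_{d+2}^2)^2+M(1+k^2+|\bar y|^2)^M\,\Sigma .$$
For a large integer $M$ depending only on $P$, the following hold for all real $w$.

(G1) If $S_k$ has an element $\ge w$, then $G(k,w,y)<1/8$ for some $y$.

(G2) If $G(k,w,y)\le1$ for some $y$, then $S_k$ has an element $\ge w-2$.

For (G1), take for $\bar y$ an integer zero of $P$ with $y_1\ge w$, and set $\nu=\pi$, $y_{d+2}=\sqrt{y_1-w}$.

For (G2), note that $\nu\in[2,4]$, so $|\nu-\pi|\le2\sqrt\Sigma$. Hence
$$2\operatorname{dist}(y_j,\mathbb Z)\le|\sin\pi y_j|\le(1+2|y_j|)\sqrt\Sigma\qquad(j\le d).$$
Let $a$ be a lattice point nearest to $\bar y$. The mean value theorem gives
$$|P(k,a)-P(k,\bar y)|\le C(1+k^2+|\bar y|^2)^C\sqrt\Sigma,$$
where $C$ depends only on $P$. For large $M$, the right side is less than $1/2$. Since $|P(k,\bar y)|\le1/2$, the integer $P(k,a)$ vanishes. Finally, $a_1\ge y_1-\frac12\ge w-2$.

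**Step 2.** We scan $\mathbb R^{d+2}$ with the curve $y_j(s)=s\sin(s^{2j-1})$, a device also found in [11, 12]. Every point $y^*$ is a limit of $y(s)$ along some sequence $s\to\infty$. To see this, take $s_0$ large and choose successively $s_j\in[s_{j-1},s_{j-1}+2\pi s_0^{2-2j}]$ with $y_j(s_j)=y_j^*$. Then $s_{d+2}-s_j=O(s_0^{-2j})$ and $y_j'=O(s_0^{2j-1})$, so $y(s_{d+2})=y^*+O(1/s_0)$.

Define $w$ on $[0,\infty)$ by
$$w'=(1+s)^{-2}+\exp\big(s\,(1-2G(k,w,y(s)))\big),\qquad w(0)=0. \tag{A.1}$$
The solution is global because $0<w'\le1+e^s$. We claim that it is bounded if and only if $S_k$ is finite.

Let $S_k$ be finite. By (G2), $w'\le(1+s)^{-2}+e^{-s}$ once $w>\max(S_k\cup\{0\})+2$. So $w$ is bounded.

Let $S_k$ be infinite, and suppose that $w\to w_\infty<\infty$. By (G1), $G<1/4$ near some point $(w_\infty,y^*)$. Since $|y'|=O(s^{2d+3})$, there are $\epsilon>0$ and arbitrarily large $s$ such that $w'\ge e^{s/2}$ on $[s,s+\epsilon s^{-2d-3}]$. This contradicts boundedness.

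Now put
$$c(s)=(1+s)^3\sin^2w(s)+(1+s)^{-1},\qquad c(0)=1 .$$
If $S_k$ is infinite, $w$ passes through every positive multiple of $\pi$, so $\liminf_{s\to\infty}c=0$. If $S_k$ is finite, (A.1) gives $w_\infty-w(s)\ge(1+s)^{-1}$. Whether or not $\sin w_\infty=0$, it follows that $|\sin w(s)|\ge\frac12(1+s)^{-1}$ for large $s$. So $c\to\infty$.

**Step 3.** Let the vector $X(s)$ consist of

- $k$, $s$, $(1+s)^{-1}$, $w$, $1/c$ and the exponential term in (A.1);
- the sines and cosines of $w$, of $\nu$, of $s^{2j-1}$ for $j\le d+2$, and of $\nu y_j$ for $j\le d$.

By the chain rule, $X'$ and $(\log c)'$ are integer polynomials in $X$ that do not depend on $k$. Each entry of $X(0)$ is $0$, $1$ or $k$.

As in [4], we pass to the sphere by
$$Z=(Z_0,\bar Z)=\frac{(1-|X|^2,\,2X)}{1+|X|^2},\qquad X=\frac{\bar Z}{1+Z_0}.$$
Both $dZ/ds$ and $(\log c)'$ are polynomials over $\mathbb Q$ in $Z$ and $1/(1+Z_0)$. Change time by $ds/d\tau=\epsilon_0(1+Z_0)^{m_0}$, $s(0)=0$, and put $\lambda_k(\tau)=\log c(s(\tau))$.

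For a large integer $m_0$, both $dZ/d\tau$ and $\lambda_k'=L(Z)$ are polynomials in $Z$. For a small rational $\epsilon_0>0$, we have $|L|\le1/2$ on the unit sphere. The rate $ds/d\tau$ is a bounded, positive, continuous function of $s$. Hence $\tau\mapsto s$ is a bijection of $[0,\infty)$, and $\lambda_k$ has the required behavior at infinity.

**Step 4.** The vector
$$U=\tfrac12\big(1,\ Z,\ \operatorname{sech}(\tau+\lambda_k),\ \tanh(\tau+\lambda_k),\ \operatorname{sech}(\tau-\lambda_k),\ \tanh(\tau-\lambda_k)\big)$$
has unit length and a rational initial value. It solves an equation $U'=\Phi(U)$, where $\Phi$ is a polynomial over $\mathbb Q$ independent of $k$. Polynomial flows on spheres embed in norm-preserving quadratic flows [17, Proposition 2.1]. The following version keeps the coefficients rational.

Since $|U|=1$ and $U^\top\Phi(U)=0$ along the solution, we have $U'=\Gamma U$ with the skew matrix $\Gamma=\Phi U^\top-U\Phi^\top$. The first component satisfies $2U_0=1$. Multiplying monomials by powers of $2U_0$, we make all entries of $\Gamma$ homogeneous of one degree $l$.

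These entries are then linear forms in the tensor power $Y=U^{\otimes l}$. We choose the forms so that $\Gamma(Y)$ is skew for every $Y$. We obtain
$$Y'=Q(Y):=\sum_{j=1}^l\big(I^{\otimes(j-1)}\otimes\Gamma(Y)\otimes I^{\otimes(l-j)}\big)Y,\qquad Y^\top Q(Y)\equiv0 .$$
Each $U_i=U_i(2U_0)^{l-1}$ is a linear form in $Y$. This defines $\ell_0$ and $\ell_\pm$.

Finally, extend $Y$ to $\tau<0$ by its equation, and extend $\lambda_k$ by $\lambda_k'=L(Z)$. The identity $|Z|=1$ and the identities of the lemma persist by analyticity. ∎

**Lemma A.1.** *Fix a system in $\mathcal P(d_f,d_g)$, with the quadratic cost.*

*(i) The relation $V(x_0)<q$ is r.e. on $\mathbb Q^n\times\mathbb Q$.*

*(ii) There are real numbers $V_{R,T}(x_0)$, computable from $x_0\in\mathbb Q^n$ and the integers $R,T\ge1$, such that $\sup_TV_{R,T}(x_0)$ is the infimum of $J$ over trajectories in $|x|\le R$. This infimum is attained when it is finite.*

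*Proof.* Let $J_T$ denote the cost on $[0,T]$.

(i) The stabilizing feedback gives an integer $C$ with $V(x)\le C|x|^2$ for $|x|<1$. We claim that $V(x_0)<q$ if and only if some step control with rational data has a solution on a rational interval $[0,T]$ satisfying
$$|x(T)|<1,\qquad J_T+C|x(T)|^2<q .$$
Sufficiency is clear. Necessity follows from $\liminf|x(t)|=0$ on trajectories of finite cost, the density of step controls in $L^2$, and continuous dependence. When the solution exists and these strict inequalities hold, numerical integration with error bounds confirms this in finitely many steps.

(ii) Let $\Pi$ be the nearest point projection onto the ball $|x|\le R$. Define $V_{R,T}(x_0)$ as the infimum of
$$J_T+T\max_{[0,T]}(|x|-R)_+\qquad\text{subject to}\qquad\dot x=f(\Pi x)+g(\Pi x)u,\quad x(0)=x_0 .$$
The coefficients are bounded and Lipschitz with computable constants. Comparison with $u=0$ confines the relevant controls to a computable ball in $L^2$. Their trajectories then satisfy a computable Hölder bound with exponent $1/2$.

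Replace $u$ by its averages on a mesh of size $\delta$. This does not increase $\|u\|_{L^2}$. By the Hölder bound and Gronwall's inequality, it moves the trajectory by at most $C\sqrt\delta$, with $C$ computable. Up to any prescribed error, $V_{R,T}$ is thus the minimum of a computable Lipschitz function on a finite-dimensional ball. So it is computable.

Every control whose trajectory stays in $|x|\le R$ satisfies $V_{R,T}\le J(u)$ for all $T$. Conversely, suppose that $v=\sup_TV_{R,T}<\infty$, and take $1/T$-minimizers as $T\to\infty$. The argument of Proposition 2.1 gives a limit with cost at most $v$. The penalty forces this limit to stay in $|x|\le R$, so it solves the original system. ∎
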